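# Thompson Sampling via Denoising: Half of the Maximum from One Round of Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization over a large unstructured discrete domain is limited by the cost of maximizing a sampled reward function. Menet et al. (2026) replace this maximization by fine-tuning a language model, but their regret bound leaves the fine-tuning error uncontrolled. We prove a guarantee that needs only one round of supervised fine-tuning, with no rewards. The model learns to recover its own generations from their noisy embeddings, and a decoding loop then maps a reward function to a candidate. If the pre-trained policy is the prior probability of maximality, the candidate's expected reward lies at least halfway between unguided generation and the maximum, for every kernel and up to an arbitrarily small error. The number of generations is governed by the excess log-loss of the supervised task rather than by the size of the domain. The dependence on this loss is exponential, which we show is necessary. Within Thompson sampling, the same reward is approached at the standard rate. Finally, given black-box access to generator and embedding, half of the maximum is attainable in polynomial time on all efficiently samplable problems of this kind if and only if one-way functions do not exist.

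## 1 Introduction

Experts rarely find a good design by trying every possibility. They know what solutions tend to look like, and they adapt that knowledge to the goal at hand. A pre-trained generative model holds knowledge of the first kind. How much search does it save?

The question is central to Bayesian optimization. Thompson sampling draws a reward function from the posterior and evaluates its maximizer. It uses few evaluations (Russo & Van Roy, 2014), but over texts, proteins or programs the maximization is itself intractable.

Menet et al. (2026) propose to treat a language model as the *probability of maximality* (PoM), the law of the maximizer, and to fine-tune it as observations arrive. Their method, ToSFiT, performs well in experiments. Its regret bound has two parts: the usual statistical term, and the accumulated suboptimality of a non-convex policy optimization. The second part contains the original search problem and is left unbounded.

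Other theory gives reason for doubt. With sampling access to a pre-trained model, the worst-case cost of finding a good response is governed by the inverse of its probability (Foster et al., 2025). That probability can be exponentially small even when the model equals the prior PoM exactly.

In this work, we reduce this search to a single supervised learning problem, at the price of a factor of two. We call the method *Thompson Sampling via Denoising*. Our contributions are:

1. We give a decoding loop that closes half of the gap between unguided generation and the maximum, without structural assumptions on the domain or kernel. At fixed accuracy it needs $e^{O(\varepsilon)}$ generations, where $\varepsilon$ is the excess log-loss of the fine-tuned model. We prove a regret bound for it and show that $e^{\Omega(\varepsilon)}$ queries are necessary.
2. We determine the exact exploration bonus of Thompson sampling, within a factor of two, as an integrated denoising error. This is a constructive form of the majorizing measure theorem with explicit constants.
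3. We prove a dichotomy for the premise that a sampler for the PoM can replace acquisition maximization. Without one-way functions, it always yields half of the maximum in polynomial time. With them, it can be no more useful than best-of-$N$ sampling.

These results do not give vanishing regret against the maximum itself (see Section 6.1).

## 2 Preliminaries

Let $X$ be finite, with features $\phi_x\in\mathbb R^d$ satisfying $\|\phi_x\|\le1$. The reward is
$$R_x=\mu_x+\langle W,\phi_x\rangle,\qquad W\sim\mathcal N(0,I_d),\qquad R^*:=\max_xR_x .$$
This covers every Gaussian prior with $K_{x,x}\le1$. Evaluations carry independent $\mathcal N(0,\sigma_n^2)$ noise. We write $\mathrm{PoM}$ for the prior law of the maximizer under a fixed tie-breaking rule, $\gamma^T$ for the maximum information gain, and $C_{\sigma_n}:=4/\ln(1+\sigma_n^{-2})$.

The pre-trained policy $\pi^0$ is a distribution on $X$ that we can sample and whose probabilities we can evaluate. Its entropy is $H[\pi^0]$, and unguided generation has expected reward $\bar\mu:=\sum_x\pi^0_x\mu_x$. For a random vector, $\operatorname{Var}$ denotes the trace of the covariance.

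### 2.1 The Exact Variational Objective

Fernique's functional (Fernique, 1976) assigns to a policy $\pi$ the value
$$F(\pi):=\sup\big\{\mathbb E\langle W,\phi_x\rangle:\ (W,x)\text{ is a coupling of }\mathcal N(0,I_d)\text{ and }\pi\big\}.$$
No coupling does better than selecting the maximizer, so
$$\mathbb E[R^*]=\max_\pi\Big\{\sum\nolimits_x\pi_x\mu_x+F(\pi)\Big\},\tag{1}$$
and the maximum is attained at $\pi=\mathrm{PoM}$. Thus $F$ is the exact exploration bonus of Thompson sampling. ToSFiT optimizes the VBOS objective (O'Donoghue & Lattimore, 2021), which replaces $F(\pi)$ by the upper bound $\sum_x\pi_x\|\phi_x\|\sqrt{-2\ln\pi_x}$.

### 2.2 Denoising

Draw $x\sim\pi$ and $G\sim\mathcal N(0,I_d)$ independently, and let $Y_\beta:=\beta\phi_x+G$. The posterior of $x$ is
$$p_\beta(x\mid y)\ \propto\ \pi_x\exp\big(\beta\langle y,\phi_x\rangle-\tfrac12\beta^2\|\phi_x\|^2\big).\tag{2}$$
Define the denoising error and the *denoising area* by
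$$\operatorname{mmse}(\beta):=\mathbb E\operatorname{Var}(\phi_x\mid Y_\beta),\qquad \mathcal A(\pi):=\int_0^\infty\operatorname{mmse}(\beta)\,d\beta .$$
Unless stated otherwise, $\pi=\pi^0$.

## 3 Thompson Sampling via Denoising

We fine-tune a copy of the language model to accept a vector $y$ and an index $k$, for example as a soft prompt. A training example consists of
$$k\sim\mathrm{Unif}\{1,\dots,m\},\qquad x\sim\pi^0,\qquad y=kh\,\phi_x+G,\tag{3}$$
and the model predicts $x$ from $(k,y)$. No rewards or solved problems are involved.

Write $q_k(x\mid y)>0$ for the result. We assume nothing about how it was obtained. Its quality is measured on the training distribution (3), by the *excess log-loss* and the *miss rate*
$$\varepsilon:=\mathbb E\ln\frac{p_{kh}(x\mid y)}{q_k(x\mid y)},\qquad \rho(L):=\mathbb P\big[p_{kh}(x\mid y)>L\,q_k(x\mid y)\big].$$

> **Algorithm 1: Thompson Sampling via Denoising**
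>
> **Require:** pre-trained policy $\pi^0$, feature map $\phi$
>
> 1. Fine-tune $q$ once on examples from (3).
> 2. For $t=1,\dots,T$: draw $W^t$ from the posterior of $W$ and evaluate $x^t=\mathrm{Decode}(W^t)$.
>
> **Decode**$(w)$: set $y_0=w$ and generate $x_0\sim\pi^0$. For $k=1,\dots,m$:
>
> - Set $y_k=y_{k-1}+h\,\phi_{x_{k-1}}$.
> - Form a pool $\xi^k$ from $x_{k-1}$ and $B-1$ independent generations from $q_k(\cdot\mid y_k)$, in random order.
> - Choose an entry $x_k$ of the pool with probability proportional to $p_{kh}(\cdot\mid y_k)/q_k(\cdot\mid y_k)$.
>
> Return $x_m$.

**Hyperparameters.** The loop takes $m$ steps of size $h$, with generation batch size $B$. Theorem 2 sets all three. The selection step does not need the normalizing constant in (2).

### 3.1 Reward as Displacement

Decode never ranks candidates by their reward. Its value comes from an exact identity. By the *ideal decoder* we mean the variant that forms no pool and draws $x_k\sim p_{kh}(\cdot\mid y_k)$. Proofs are collected in Appendix A.

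**Proposition 1.** *Run Decode on $W\sim\mathcal N(0,I_d)$, with any $q$. Then every $x_k$ has law $\pi^0$, and*
$$\mathbb E\langle W,\phi_{x_m}\rangle=\frac h2\sum_{k=1}^m\mathbb E\|\phi_{x_m}-\phi_{x_{k-1}}\|^2\ \ge\ \frac h2\sum_{k=1}^m\mathbb E\operatorname{Var}\big(\phi_{x_{k-1}}\mid y_k,\xi^k\big).$$
*The same holds for the ideal decoder, where the $k$-th term of the last sum is $\operatorname{mmse}(kh)$.*

**Interpretation as forgetting.** The vector $y_m$ is the reward vector plus a trace of the earlier generations. The final candidate must correlate with $y_m$ by a fixed amount. The less it resembles those generations, the more of this correlation comes from $W$.

### 3.2 Correcting an Imperfect Model

The pool keeps the law of each iterate exact, so errors of $q$ do not compound. A poor model can only make the loop move less. The next result bounds that loss.

**Proposition 2.** *For every $L\ge1$,*
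$$\frac1m\sum_{k=1}^m\mathbb E\operatorname{Var}\big(\phi_{x_{k-1}}\mid y_k,\xi^k\big)\ \ge\ \frac1m\sum_{k=1}^m\operatorname{mmse}(kh)-4\rho(L)-\frac LB .$$
*Moreover, $\rho(L)\le\varepsilon/(\ln L-1)$ whenever $L>e$.*

## 4 Theory

Propositions 1 and 2 show that Decode earns about half of the denoising area. How much could exhaustive search earn with the same output law? No more than the whole area.

**Theorem 1.** *For every policy $\pi$ and every feature map,*
$$\tfrac12\mathcal A(\pi)\ \le\ F(\pi)\ \le\ \mathcal A(\pi).$$
*The constant $1$ in the upper bound cannot be improved.*

It remains to relate $F(\pi^0)$ to the maximum when pre-training is imperfect.

**Proposition 3.** *Let $D:=D_{KL}[\pi^0\,\|\,\mathrm{PoM}]$. Then $\bar\mu+F(\pi^0)\ge\mathbb E[R^*]-2\sqrt{2D}$.*

Our main guarantee combines these statements.

**Theorem 2.** *Fix $\alpha\in(0,1]$ and a positive $H\ge H[\pi^0]$. Set $m=\lceil3/\alpha^2\rceil$ and $h=\sqrt H/(\alpha m)$. Let $L\ge1$ satisfy $\rho(L)\le\alpha^2/12$, as $L=\exp(1+12\varepsilon/\alpha^2)$ always does, and set $B=\lceil3L/\alpha^2\rceil$. Then Decode uses $\mathcal O(L/\alpha^4)$ generations, and*
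$$\mathbb E\big[R_{\mathrm{Decode}(W)}\big]\ \ge\ V:=\bar\mu+\tfrac12F(\pi^0)-\alpha\sqrt H .\tag{4}$$
*Algorithm 1 satisfies $\mathbb E\sum_{t=1}^TR_{x^t}\ge TV-\sqrt{C_{\sigma_n}HT\gamma^T}$. In particular,*
$$\mathbb E\sum_{t=1}^T\Big(\frac{R^*+\bar\mu}2-R_{x^t}\Big)\ \le\ \sqrt{C_{\sigma_n}HT\gamma^T}+T\big(\alpha\sqrt H+\sqrt{2D}\big).\tag{5}$$
*Here $\gamma^T$ may be replaced by $\frac12\ln\det\big(I+T\sigma_n^{-2}\,\mathbb E_{x\sim\pi^0}\phi_x\phi_x^\top\big)$.*

**Compared with ToSFiT,** the statistical term has the same form. The error of a reward maximization is replaced by a supervised error on a fixed distribution, and more generations compensate for that error. The price is that the benchmark gain over unguided generation is halved.

**Compared with a fixed candidate pool,** the saving is exponential. Let $\mu=0$. Any $N$ candidates generated before optimization have expected maximum at most $\sqrt{2\ln N}$, so reaching $F(\pi^0)/2$ requires $N\ge e^{F(\pi^0)^2/8}$. When $F(\pi^0)\asymp\sqrt H$, as on the hypercube, a constant $\alpha$ gives 49% of $F(\pi^0)$. A bounded excess log-loss then means a bounded number of generations, however large the domain.

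The linear dependence on $L$ is optimal.

**Proposition 4.** *For all integers $d,L\ge1$ there is a random instance with $\mu=0$, $\pi^0=\mathrm{PoM}$ and $\mathbb E[R^*]\ge0.79\sqrt d$, together with a model $q$ with $\rho(L)=0$ and $\varepsilon=\ln L$, that has the following property. Any algorithm that knows $W$ and $q$, and makes at most $Q$ draws from $\pi^0$ and evaluations of $\pi^0$ or $\phi$ in total, has expected reward at most*
$$\sqrt{2\ln(Q+1)}+\frac{Q+1}{L}\,\mathbb E[R^*].$$

### 4.1 When Does the PoM Replace Maximization?

Because Algorithm 1 learns only once, the assumption on the learner can be exchanged for a standard question of complexity theory.

An *ensemble* is a randomized polynomial-time algorithm that, on input $1^\ell$, outputs two circuits. One samples a policy $\pi^0$ on $X=\{0,1\}^\ell$. The other computes rational features $\phi$ of dimension $d(\ell)$. We take $\mu=0$.

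An *optimizer* is a randomized polynomial-time algorithm that reads $W$ to any precision it chooses, draws from $\pi^0$, and queries $\phi$ as a black box. If it outputs $x$, its *value* is $\mathbb E\langle W,\phi_x\rangle$, averaged also over the ensemble.

**Theorem 3.**

*(a) If one-way functions do not exist, then for every ensemble and every $a>0$, some optimizer has value at least $\frac12\mathbb E[F(\pi^0)]-\ell^{-a}$ for infinitely many $\ell$.*

*(b) If one-way functions exist, there is an ensemble with $\pi^0=\mathrm{PoM}$ and $F(\pi^0)=\mathbb E[R^*]=\Theta(\sqrt\ell)$ on which every optimizer has value $\mathcal O(\sqrt{\ln\ell})$.*

The restriction to infinitely many lengths comes from negating the usual definition of a one-way function. Part (b) also applies to Bayesian optimization, since an optimizer that knows $W$ can simulate the evaluations.

Part (a) has a consequence beyond language models. If the kernel is invariant under bit flips, symmetry gives $F(\mathrm{uniform})=\mathbb E[R^*]$. This includes Ising spin glasses of bounded degree. Hence, if any such landscape with efficiently computable features is hard on average to optimize to the accuracy in (a), then one-way functions exist.

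### 4.2 Insights: The Role of Pre-Training

**The model stays on its training distribution.** For a given reward, Decode can reach a region of exponentially small probability under $\pi^0$. Averaged over the prior, however, its output has law exactly $\pi^0$, and its calls to $q$ follow (3). A posterior draw is marginally a prior draw, so this remains true in every round.

**Pre-training may miss most maximizers.** The divergence in (5) is $D_{KL}[\pi^0\|\mathrm{PoM}]$. If $\pi^0$ is the PoM restricted to a set of probability $e^{-\delta H}$, the loss is only $\sqrt{2\delta H}$.

**Denoising error is an exploration bonus.** The area $\mathcal A(\pi)$ is concave in $\pi$, being an infimum of expected losses over denoisers. By (1) and Theorem 1,
$$\mathbb E[R^*]\ \le\ \max_\pi\Big\{\sum\nolimits_x\pi_x\mu_x+\mathcal A(\pi)\Big\}\ \le\ \mathbb E\max_x\big(\mu_x+2\langle W,\phi_x\rangle\big).$$
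This objective is optimistic, and it overestimates by no more than doubling the prior amplitude would. The VBOS bonus has no such bound, since duplicating candidates increases it without limit.

## 5 Related Work

The idea of replacing maximization by a pre-trained sampler for the PoM is due to Menet et al. (2026). Menet, Krause & Rahimi (2026) bound the regret of KL-regularized Thompson sampling, whose definition requires sampling from the reward-tilted policy. Lee et al. (2023) learn posterior sampling from tasks labelled with optimal actions. Our training data need no such labels, and the supervised task is a noisy form of embedding inversion (Morris et al., 2023).

Foster et al. (2025) and Mousavi-Hosseini & Erdogdu (2026) prove barriers determined by the base model's probability of good responses. Our results are consistent with theirs, since we average over a Gaussian prior and use a conditional model. Chen et al. (2025) study the passage from log-loss to a miss rate.

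The comparison of $F$ with a multiscale functional goes back to Talagrand (1987). Liu (2025) gives an information-theoretic version; see also van Handel (2025). Zadik (2026) compares Gaussian width with the integrated denoising error through the maximum likelihood estimator. The comparison in Theorem 1 up to universal constants should be credited to these works. What we add is the pair of constants for every fixed policy, and an algorithm that attains the lower bound. Our upper bound uses the trace–determinant argument of Cordero-Erausquin (2002).

The ideal decoder is a rescaling of the stochastic deblending step of Heitz et al. (2023). Its formal small-step limit is the flow of Kim & Milman (2012), which is not an optimal transport map in general (Lavenant & Santambrogio, 2022). The pool step is conditional importance resampling (Andrieu et al., 2010). We start this loop at the reward vector and bound the reward of its output. An approximation to the quadratic transport cost would not suffice here: for large $d$, the independent coupling already has nearly optimal cost and gains no reward.

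Finally, planting a solution is a classical way to derive one-way functions from a specific random optimization problem (Juels & Peinado, 2000). It requires the planted and unplanted distributions to be close, which Theorem 3 does not. Its learning step follows Impagliazzo & Levin (1990) and Hirahara & Nanashima (2023).

## 6 Conclusion

A pre-trained policy that matches the prior probability of maximality turns half of the search problem into supervised learning. The remaining search cost is set by the excess log-loss of one denoising task, and this dependence is necessary. In the black-box setting, one-way functions are the only obstacle to carrying out the reduction in polynomial time.

### 6.1 Limitations and Future Work

We do not know whether one round of learning can guarantee more than the factor $1/2$. Our guarantees average over the prior and need not hold for a fixed reward. They weaken when $\pi^0$ often generates implausible candidates.

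The loss $\varepsilon$ is measured per sequence. If it grows linearly with length, the cost remains exponential, as Proposition 4 shows it must. We have not measured $\varepsilon$ for real models. Finally, Theorem 3(b) relies on the embedding being a black box.

## Appendix A: Proofs

### A.1 Proof Sketches

**Proposition 1.** Adding a candidate's embedding strengthens the channel (2), and resampling preserves its joint law. Expanding $\mathbb E\langle y_m,\phi_{x_m}\rangle$ then gives the identity.

**Theorem 1.** We add Gaussian noise to the features and differentiate the optimal correlation with respect to the noise level. The Monge–Ampère equation bounds the derivative by a mutual information.

**Theorem 2.** Each posterior draw has the prior law, so (4) applies in every round. The gap between sampled and true rewards is controlled by the information gain.

**Theorem 3.** Without one-way functions, the posterior (2) can be learned from examples. With them, a pseudorandom permutation hides which candidate has which embedding.

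### A.2 Formal Proofs

**Lemma 1.** *For every policy $\pi$, every $h>0$ and every $m\ge1$,*
$$h\sum_{k=1}^m\operatorname{mmse}(kh)\ge\mathcal A(\pi)-h-\frac{H[\pi]}{mh},\qquad \mathcal A(\pi)=\int_0^\infty I(x;\phi_x+\tau G)\,d\tau\le\sqrt{2H[\pi]} .$$

*Proof.* The function $\operatorname{mmse}$ is nonincreasing and at most $1$. The identity of Guo et al. (2005) states that
$$I(x;Y_\beta)=\int_0^\beta s\operatorname{mmse}(s)\,ds .$$
In particular, $\int_0^\infty s\operatorname{mmse}(s)\,ds\le H[\pi]$.

The sum in the first claim is at least the integral of $\operatorname{mmse}$ over $[h,(m+1)h]$. The integral over $[0,h]$ is at most $h$, and the integral over $[mh,\infty)$ is at most $H[\pi]/(mh)$.

For the equality, substitute $\tau=1/\beta$ and exchange the integrals:
$$\int_0^\infty\beta^{-2}\int_0^\beta s\operatorname{mmse}(s)\,ds\,d\beta=\mathcal A(\pi).$$
Finally, $\operatorname{mmse}(s)\le(1-s/c)_++(s/c)\operatorname{mmse}(s)$ for any $c>0$. Hence $\mathcal A(\pi)\le c/2+H[\pi]/c$, and we optimize over $c$. ∎

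**Proof of Proposition 1.** We show by induction that $(x_k,y_k)$ has the law of $(x,Y_{kh})$. This holds for $k=0$. If it holds for $k-1$, then $(x_{k-1},y_k)$ has the law of $(x,Y_{kh})$, by the definition of $y_k$.

Condition on $y_k$, and abbreviate $p=p_{kh}(\cdot\mid y_k)$ and $q=q_k(\cdot\mid y_k)$. Let $J$ be the position of $x_{k-1}$ in the pool. The pair $(J,\xi^k)$ takes the value $(j,\xi)$ with probability
$$\frac1B\cdot\frac{p(\xi_j)}{q(\xi_j)}\prod_{i=1}^Bq(\xi_i).$$
The selection step therefore redraws $J$ from its conditional law given $(y_k,\xi^k)$. So $(x_k,y_k)$ has the same law as $(x_{k-1},y_k)$, which completes the induction.

Let $s^2:=\mathbb E_{x\sim\pi^0}\|\phi_x\|^2$. The case $k=m$ gives $\mathbb E\langle y_m,\phi_{x_m}\rangle=mhs^2$. Since $y_m=W+h\sum_{k=1}^m\phi_{x_{k-1}}$,
$$\mathbb E\langle W,\phi_{x_m}\rangle=h\sum_{k=1}^m\big(s^2-\mathbb E\langle\phi_{x_{k-1}},\phi_{x_m}\rangle\big)=\frac h2\sum_{k=1}^m\mathbb E\|\phi_{x_m}-\phi_{x_{k-1}}\|^2 .$$

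The output $x_m$ is computed from $(y_k,\xi^k)$ and fresh randomness. It is thus conditionally independent of $x_{k-1}$ given $(y_k,\xi^k)$, so
$$\mathbb E\|\phi_{x_m}-\phi_{x_{k-1}}\|^2\ge\mathbb E\operatorname{Var}(\phi_{x_{k-1}}\mid y_k,\xi^k).$$
For the ideal decoder, omit $\xi^k$ throughout. ∎

**Proof of Proposition 2.** Fix $k$, condition on $y_k$, and keep the notation $p,q,J$. Let $S:=\{x:p(x)\le Lq(x)\}$ and $s:=p(S)$. We claim that
$$\mathbb E\operatorname{Var}(\phi_{x_{k-1}}\mid\xi^k)\ \ge\ \operatorname{Var}_p(\phi)-4(1-s)-L/B .\tag{6}$$
This is trivial if $s=0$. Otherwise, let $v_S\le1$ be the variance of $\phi$ under $p(\cdot\mid S)$.

For the analysis, mark each fresh generation $x$ independently with probability $\mathbf 1_S(x)p(x)/(Lq(x))$. A fresh generation then equals $x\in S$ and is marked with probability $p(x)/L$. Mark position $J$ if and only if $x_{k-1}\in S$.

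Reveal the set $M$ of marked positions and whether $x_{k-1}\in S$. This can only decrease the expected conditional variance. On the event $x_{k-1}\in S$, the probability of $(J,\xi^k,M)=(j,\xi,M)$, for $j\in M$, is
$$\frac LB\prod_{i\in M}\frac{\mathbf 1_S(\xi_i)p(\xi_i)}L\ \prod_{i\notin M}\Big(q(\xi_i)-\frac{\mathbf 1_S(\xi_i)p(\xi_i)}L\Big).$$
This does not depend on $j$. Given $M$ and this event, the marked entries are therefore i.i.d. with law $p(\cdot\mid S)$, and $J$ is uniform on $M$ independently of the pool. The expected conditional variance equals $(1-1/|M|)\,v_S$.

On the same event, $|M|-1$ is binomial with parameters $B-1$ and $s/L$. Thus
$$\mathbb E\frac1{|M|}=\frac{1-(1-s/L)^B}{Bs/L}\le\frac L{Bs}.$$
The event has probability $s$, so the left side of (6) is at least $sv_S-L/B$.

Estimating $\phi$ by its mean on $S$ gives $\operatorname{Var}_p(\phi)\le sv_S+4(1-s)$, which proves (6). Averaging over $y_k$ and $k$ turns $1-s$ into $\rho(L)$ and yields the first claim.

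For the second claim, put $\omega=p/q$. The function $\omega\ln\omega-\omega+1$ is nonnegative, and it is at least $\omega(\ln L-1)$ when $\omega>L$. Its expectation under $q$ is $D_{KL}[p\|q]$. Hence $D_{KL}[p\|q]\ge(1-s)(\ln L-1)$, and we average again. ∎

**Proof of Theorem 1.** *Lower bound.* The ideal decoder with $\pi^0=\pi$ couples $W$ with a candidate of law $\pi$. By Proposition 1 and Lemma 1,
$$F(\pi)\ \ge\ \mathbb E\langle W,\phi_{x_m}\rangle\ \ge\ \frac12\Big(\mathcal A(\pi)-h-\frac{H[\pi]}{mh}\Big).\tag{7}$$
Take $h=m^{-1/2}$ and let $m\to\infty$.

*Upper bound.* Let $x\sim\pi$ and $G$ be independent, and define
$$\Psi(\tau):=\sup\ \mathbb E\langle Z,\phi_x+\tau G\rangle,$$
where the supremum is over all couplings of $(x,G)$ with $Z\sim\mathcal N(0,I_d)$. The function $\Psi$ is finite and convex on $\mathbb R$, and $\Psi(0)=F(\pi)$.

Fix $\tau>0$. The vector $U:=\phi_x+\tau G$ has a smooth positive density $f$. We use two facts from optimal transport.

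- By Brenier (1991), the supremum is attained by $Z=\nabla v(U)$ for a convex $v:\mathbb R^d\to\mathbb R$.
- By McCann (1997), $f=\varphi(\nabla v)\det\nabla^2v$ almost everywhere. Here $\varphi$ is the standard Gaussian density and $\nabla^2v$ is the Hessian in the sense of Alexandrov.

Taking logarithms and expectations in the second fact gives, in terms of differential entropies,
$$\mathbb E\ln\det\big(\tau\nabla^2v(U)\big)=H[\tau G]-H[U]=-I(x;U).$$

The distributional Laplacian of a convex function dominates its Alexandrov Laplacian. So for every smooth, compactly supported $\zeta\ge0$,
$$\int\zeta\operatorname{tr}\nabla^2v\le-\int\langle\nabla\zeta,\nabla v\rangle .$$
Apply this to $\zeta=f\chi_r$, where the cutoffs $\chi_r$ increase to $1$ and $\|\nabla\chi_r\|_\infty\to0$. We have $\nabla f(u)=-f(u)\,\mathbb E[G\mid U=u]/\tau$, and both $G$ and $Z$ are square integrable. In the limit,
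$$\mathbb E\langle Z,G\rangle\ \ge\ \mathbb E\operatorname{tr}\big(\tau\nabla^2v(U)\big)\ \ge\ d+\mathbb E\ln\det\big(\tau\nabla^2v(U)\big)=d-I(x;U).$$
The middle step applies $\lambda\ge1+\ln\lambda$ to each eigenvalue.

Since $Z$ attains the supremum, $\mathbb E\langle Z,G\rangle$ is a subgradient of $\Psi$ at $\tau$. Integrating in $\tau$ and using Lemma 1 gives
$$\Psi(\tau)\ \ge\ F(\pi)+\tau d-\mathcal A(\pi).$$
On the other hand, Cauchy–Schwarz gives $\Psi(\tau)\le\sqrt{d(1+\tau^2d)}\le\tau d+1/(2\tau)$. Letting $\tau\to\infty$ proves $F(\pi)\le\mathcal A(\pi)$.

*Sharpness.* For the uniform policy on $N$ orthonormal features, $F=(1+o(1))\sqrt{2\ln N}$, while $\mathcal A\le\sqrt{2\ln N}$ by Lemma 1. ∎

**Proof of Proposition 3.** Assume $D<\infty$. Let $u(w):=\max_x(\mu_x+\langle w,\phi_x\rangle)$, with maximizer $x^*(w)$. Let $W'$ have density $\pi^0_{x^*(w)}/\mathrm{PoM}_{x^*(w)}$ with respect to $\mathcal N(0,I_d)$. Then $x':=x^*(W')$ has law $\pi^0$, and the law of $W'$ has relative entropy $D$ with respect to the Gaussian.

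The transportation inequality of Talagrand (1996) gives a coupling with $\mathbb E\|W-W'\|^2\le2D$. Since $u$ is $1$-Lipschitz,
$$\mu_{x'}+\langle W,\phi_{x'}\rangle\ \ge\ u(W')-\|W-W'\|\ \ge\ u(W)-2\|W-W'\|.$$
The left side has expectation at most $\bar\mu+F(\pi^0)$, and $\mathbb E\,u(W)=\mathbb E[R^*]$. ∎

**Proof of Theorem 2.** The stated choice of $L$ is admissible by Proposition 2. Decode uses at most $mB=\mathcal O(L/\alpha^4)$ generations. Propositions 1 and 2 and Lemma 1 give
$$\mathbb E\langle W,\phi_{x_m}\rangle\ \ge\ \frac12\mathcal A(\pi^0)-\frac{H}{2mh}-\frac{mh}2\Big(\frac1m+4\rho(L)+\frac LB\Big).$$
The bracket is at most $\alpha^2$ and $mh=\sqrt H/\alpha$, so the two errors sum to at most $\alpha\sqrt H$. Since $x_m\sim\pi^0$, Theorem 1 yields (4).

Let $\mathcal H^t$ be the history before round $t$. Write $\mu^t,\sigma^t$ for the posterior mean and standard deviation of $R$, write $\pi^t$ for the conditional law of $x^t$, and put $\tilde R^t_x:=\mu_x+\langle W^t,\phi_x\rangle$. The marginal law of $W^t$ is $\mathcal N(0,I_d)$. Hence $x^t\sim\pi^0$ and $\mathbb E[\tilde R^t_{x^t}]\ge V$.

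Given $\mathcal H^t$, the candidate $x^t$ is independent of $R$, so $\mathbb E[R_{x^t}]=\mathbb E[\mu^t_{x^t}]$. We use two standard facts, stated as Corollary 1 and Lemma 4 in Menet et al. (2026).

- Conditioning a Gaussian of standard deviation $\sigma$ on an event of probability $p$ raises its mean by at most $\sigma\sqrt{-2\ln p}$.
- For any sequence of candidates, $2\sum_t(\sigma^t_{x^t})^2\le C_{\sigma_n}\Gamma$, where $\Gamma:=\frac12\ln\det\big(I+\sigma_n^{-2}\sum_t\phi_{x^t}\phi_{x^t}^\top\big)\le\gamma^T$.

Together with Cauchy–Schwarz, they give
$$\sum_t\mathbb E\big[\tilde R^t_{x^t}-R_{x^t}\big]\le\sum_t\mathbb E\Big[\sigma^t_{x^t}\sqrt{-2\ln\pi^t_{x^t}}\Big]\le\Big(C_{\sigma_n}\,\mathbb E[\Gamma]\sum_tH[x^t\mid\mathcal H^t]\Big)^{1/2}.$$
Each conditional entropy is at most $H[\pi^0]\le H$. This proves the bound on the cumulative reward, and (5) follows from Proposition 3. The final claim follows from concavity of $\ln\det$, because every $x^t$ has law $\pi^0$. ∎

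**Proof of Proposition 4.** Let $X=\{\pm1\}^d\times\{1,\dots,L\}$, and draw a uniformly random function $c:\{\pm1\}^d\to\{1,\dots,L\}$. Call $(u,j)$ *valid* if $j=c(u)$. Valid candidates have feature $u/\sqrt d$, and all others have feature $0$.

Let $\pi^0$ be uniform on the valid candidates. Then $\pi^0=\mathrm{PoM}$ and $\mathbb E[R^*]=\sqrt d\,\mathbb E|W_1|\ge0.79\sqrt d$. Let $q_k$ draw $u$ from its exact posterior and $j$ uniformly. This model does not depend on $c$, and $p_{kh}/q_k=L$ on valid candidates.

Count the output as one more query. Let $E$ be the event that some query names a valid candidate whose first component has not already been drawn from $\pi^0$. Consider the run in which all queries with such a new first component are answered "invalid". In that run, each of these queries is independent of the corresponding value of $c$, so it is valid with probability $1/L$. The run agrees with the real one until $E$ occurs. Hence $\mathbb P[E\mid W]\le(Q+1)/L$.

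On $E$, the reward is at most $R^*$, which is nonnegative. Off $E$, it is at most the maximum of $0$ and the rewards of $Q$ draws from $\pi^0$. Those draws are independent of $W$, so this maximum has expectation at most $\sqrt{2\ln(Q+1)}$. ∎

**Proof of Theorem 3.** *(a)* We use the following result of Impagliazzo & Luby (1989). If one-way functions do not exist, then for every polynomial-time function $g$ and inverse polynomial $\delta$, there is a randomized polynomial-time algorithm $\mathsf{Inv}$ such that, for infinitely many lengths and uniform $r$, the pairs $(r,g(r))$ and $(\mathsf{Inv}(g(r)),g(r))$ are within total variation distance $\delta$.

Since $H[\pi^0]\le\ell$, Equation (7) and Theorem 1 show that the ideal decoder with $h=\sqrt{\ell/m}$ has value at least
$$\tfrac12\mathbb E[F(\pi^0)]-\sqrt{\ell/m}.$$
It remains to simulate this decoder.

Let $[y]$ denote $y$ rounded to $\ell$ binary places. By (2), replacing $p_{kh}(\cdot\mid y)$ by the posterior given $[y]$ changes it by $\mathcal O(mh\sqrt d\,2^{-\ell})$ in total variation. Rounded Gaussian vectors can be sampled with exponentially small error. We omit these negligible terms below.

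Let $z$ denote the $s$ random bits of the ensemble. Given $z$, let $e_i=(k_i,[y_i],x_i)$ be independent examples from (3). Let $j$ be uniform on $\{0,\dots,N-1\}$. Define $g$ to map all the underlying random bits to
$$O:=(e_1,\dots,e_j,\ k_{j+1},\ [y_{j+1}]).$$
On input $O$, our predictor runs $\mathsf{Inv}$ and reads off $x_{j+1}$ from the returned bits. Its output is within expected total variation distance $\delta$ of the conditional law of $x_{j+1}$ given $O$.

By the chain rule,
$$I(z;x_{j+1}\mid O)\le\frac1N\,I(z;e_1,\dots,e_N)\le\frac sN .$$
The law of $x_{j+1}$ given $(z,O)$ is the true posterior. By Pinsker's inequality, the predictor is therefore within expected total variation distance $\delta+\sqrt{s/N}$ of that posterior.

The optimizer draws $j$ and builds $e_1,\dots,e_j$ using its oracles. It then runs the ideal decoder with this predictor in place of the posterior. In the ideal run, $(z,e_1,\dots,e_j,k,[y_k])$ has the law of $(z,O)$ conditioned on $k_{j+1}=k$, by the proof of Proposition 1. Coupling the two runs step by step, they differ with probability at most
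$$\Delta:=m\big(\delta+\sqrt{s/N}\big).$$
Since $|\langle W,\phi_x\rangle|\le\|W\|$, their values differ by at most $2\sqrt{d\Delta}$. Choose $m$, and then $N$ and $1/\delta$, to be sufficiently large polynomials in $\ell$.

*(b)* One-way functions yield pseudorandom permutations $P$ of $\{0,1\}^\ell$ (Håstad et al., 1999; Goldreich et al., 1986; Luby & Rackoff, 1988). For odd $\ell$, leave one bit unchanged, which affects the bounds below by $\mathcal O(1)$.

Let $\pi^0$ be uniform, and let $\phi_x$ be the $\pm1$ encoding of $P(x)$ divided by $\lceil\sqrt\ell\rceil$. The features range over a full hypercube. Thus $\pi^0=\mathrm{PoM}$ and $F(\pi^0)=\mathbb E[R^*]=\Theta(\sqrt\ell)$.

Suppose an optimizer makes $Q=\mathrm{poly}(\ell)$ queries, one of them at its output. If $P$ were a uniformly random permutation, the answers to successive new queries would form a sequence independent of $W$. The value would then be at most $\sqrt{2\ln Q}$.

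The reward of the output can be computed with oracle access to $P$, and clipping it to $[-\ell,\ell]$ changes its mean negligibly. A non-negligible change in value between the random and pseudorandom cases would therefore distinguish them. Hence the value is $\mathcal O(\sqrt{\ln\ell})$. ∎
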